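# Nonstationary iterated Tikhonov regularization for nonlinear ill-posed problems without the tangential cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of iterated Tikhonov regularization for nonlinear problems is local and relies on structural hypotheses such as the tangential cone condition. We extend the Banach space method of Jin and Stals in a way that avoids these hypotheses and leaves the method unchanged on linear problems. The extension uses multipliers, a restart rule and global minimizers of the subproblems. It converges for every weakly continuous operator on a weakly closed subset of a reflexive space, with any Banach data space and any coercive, weakly lower semicontinuous penalty. We obtain rates under a range of variational source conditions. In Hilbert spaces, a linear correction gives the optimal rate $O(\delta^{2\nu/(2\nu+1)})$ for every source exponent $\nu\ge 1/2$, without a smallness condition. This requires a unique minimum norm solution, interior to the domain, near which the operator is $C^2$ and at which its derivative is injective. The bound $1/2$ is sharp.

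## 1. Introduction

We study the equation
$$F(x)=y, \tag{1.1}$$
where $F:D(F)\subset\mathcal X\to\mathcal Y$ is a nonlinear operator between real Banach spaces. The available data $y^\delta$ satisfy $\|y^\delta-y\|\le\delta$ with a known $\delta>0$.

For a bounded linear operator $F=A$, Jin and Stals [17] carried nonstationary iterated Tikhonov regularization [11] over to Banach spaces by setting
$$x_n=\arg\min_x\Big\{\frac1r\|Ax-y^\delta\|^r+\alpha_n\Delta_p(x,x_{n-1})\Big\}. \tag{1.2}$$
Here $1\le r<\infty$, $1<p<\infty$, and $\Delta_p$ is the Bregman distance of $\|\cdot\|^p/p$. The iteration stops once the residual is at most $\tau\delta$, where $\tau>1$. They proved convergence when $\mathcal X$ is uniformly convex and uniformly smooth, $\mathcal Y$ is arbitrary, and
$$\sum_{n=1}^\infty\alpha_n^{-1}=\infty,\qquad 0<\alpha_n\le c_0\alpha_{n+1}. \tag{1.3}$$
They asked for convergence rates, for general penalties, and for an extension to nonlinear problems.

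The established extension replaces $A$ by $F$ in (1.2). Jin and Zhong [19] proved its local convergence for uniformly convex penalties; see also [2]. Their analysis uses the tangential cone condition of [12],
$$\|F(\bar x)-F(x)-F'(x)(\bar x-x)\|\le\eta\|F(\bar x)-F(x)\|,\qquad \eta<1,$$
which is hard to verify in applications. Recent results on related iterations also rest on structural or stability conditions [10, 15].

Ordinary Tikhonov regularization converges without such conditions [6, 13], but its rate saturates [5]. Newton-type methods can avoid saturation when $F'$ is merely Lipschitz continuous, provided that the source element is small [3, 18]. We show that one method can have the generality of Tikhonov regularization and the high order of iterated Tikhonov regularization.

1. **Convergence.** Under the standard hypotheses of Tikhonov regularization (assumption 2.1), our extension of (1.2) converges for every $\mathcal Y$, every $r\ge1$, every $\tau>1$ and every sequence satisfying (1.3). The operator need not be differentiable, the penalty need not be convex, and no good initial guess is required (theorem 3.4).

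2. **Variational source conditions.** The method attains the rate $O(\varphi(\delta))$ for logarithmic index functions $\varphi$ in every data space. It does so for $\varphi(t)=Ct^s$, $0<s<1$, if $s$ is small, or if $\mathcal Y$ is a Hilbert space and $r=2$, or if $\alpha_n$ decays geometrically with a small enough ratio (theorem 3.4).

3. **No saturation and no smallness condition.** In Hilbert spaces, suppose that the minimum norm solution is unique and interior to $D(F)$, that $F$ is $C^2$ near it, and that the derivative there is injective. A linear correction then gives the rate $O(\delta^{2\nu/(2\nu+1)})$ for every source exponent $\nu\ge1/2$, without knowledge of $\nu$ (theorem 4.5).

Under the hypotheses of the third result, the established extension can diverge from initial guesses arbitrarily close to the solution. For $\nu<1/2$, no method can guarantee any rate.

As in nonlinear Tikhonov regularization and in [19], each step uses a global minimizer of a possibly nonconvex functional. We make no claim about the cost of finding it.

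We write (1.2) as an augmented Lagrangian method. This form is well known for linear operators with Hilbert data spaces [21], where the discrepancy principle and rates were studied in [8, 9]. Augmented Lagrangians for nonconvex problems go back to [23] and earlier work, and global convergence is usually secured by keeping the multipliers bounded [4]. Such a bound would alter (1.2), whose multipliers are typically unbounded. Our main estimate controls their growth through a sign test that convex problems always pass. A different iteration, the tight multiscale method of [20], also converges along subsequences for general nonlinear operators. It carries an additional Tikhonov penalty, without which convergence can fail [22].

Section 2 fixes the assumptions. Section 3 introduces the method and proves convergence and rates. Section 4 treats higher order rates, section 5 gives the counterexamples, and section 6 lists some questions.

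## 2. Preliminaries

For $1\le r<\infty$, let $\mathcal J_r$ be the subdifferential of $\|\cdot\|^r/r$ on $\mathcal Y$. If $z\ne0$ and $j\in\mathcal J_r(z)$, then
$$\langle j,z\rangle=\|z\|^r,\qquad \|j\|=\|z\|^{r-1},\qquad \langle j,\zeta\rangle-\frac1r\|\zeta\|^r\le\Big(1-\frac1r\Big)\|z\|^r \tag{2.1}$$
for all $\zeta\in\mathcal Y$. The following hypotheses hold throughout.

**Assumption 2.1.**

(a) $\mathcal X$ is reflexive, and $\Theta:\mathcal X\to[0,\infty]$ is weakly lower semicontinuous with bounded sublevel sets.

(b) If $x_k\in D(F)$ and $x_k\rightharpoonup x$, then $x\in D(F)$ and $F(x_k)\rightharpoonup F(x)$.

(c) Equation (1.1) has a solution at which $\Theta$ is finite.

Examples of penalties are $\Delta_p(\cdot,x_0)$, the sum of the total variation and the $L^2$ norm, and $\sum_i|x_i|^q$ on $\ell^2$ with $0<q\le1$.

By weak compactness, $\Theta$ attains its minimum $\Theta^\dagger$ over the solutions of (1.1). We denote the set of minimizers by $\mathcal S$ and fix $x^\dagger\in\mathcal S$. We say that $\Theta$ has the *Kadec property* if $x_k\rightharpoonup x$ and $\Theta(x_k)\to\Theta(x)<\infty$ imply $x_k\to x$. This holds for $\Delta_p(\cdot,x_0)$ on a smooth, uniformly convex space.

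For $t,\delta>0$ and $0<s<1$, put
$$\varphi_0(t)=\sup\{\Theta^\dagger-\Theta(x):\ \|F(x)-y\|\le t\},\qquad \varphi_s(\delta)=\sup_{t\ge\delta}(\delta/t)^s\varphi_0(t).$$
The function $\varphi_0$ is nondecreasing, and $0\le\varphi_0\le\Theta^\dagger$. The next observation is close to the argument in [7].

**Lemma 2.2.** *Both $\varphi_0(\delta)$ and $\varphi_s(\delta)$ tend to zero as $\delta\to0$.*

**Proof.** If the first assertion failed, there would be $\varepsilon>0$ and points $x_k$ with $F(x_k)\to y$ and $\Theta(x_k)\le\Theta^\dagger-\varepsilon$. A weak subsequential limit would solve (1.1) and contradict the definition of $\Theta^\dagger$. The second assertion follows from $\varphi_s(\delta)\le\varphi_0(\sqrt\delta)+\delta^{s/2}\Theta^\dagger$. $\square$

A *variational source condition* for an error measure $\mathcal E\ge0$ is an inequality
$$\mathcal E(x)\le\Theta(x)-\Theta^\dagger+\varphi(\|F(x)-y\|),\qquad x\in D(F), \tag{2.2}$$
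where $\varphi$ is nondecreasing, positive on $(0,\infty)$, and tends to zero at zero; compare [13]. We will use the growth condition
$$\varphi(ut)\le C_\varphi u^s\varphi(t),\qquad u\ge1,\ t>0. \tag{2.3}$$
The function $t^s$ satisfies (2.3). Logarithmic functions $(\log(3+1/t))^{-\mu}$, of the kind found in inverse scattering [14], satisfy it for every $s>0$.

## 3. The method and convergence analysis

Fix $r\ge1$, $\tau>1$ and a sequence satisfying (1.3). The method consists of runs $k=0,1,\dots$. Run $k$ uses the parameters $\beta_n=2^{-k}\alpha_n$, starts with $\lambda_0=0\in\mathcal Y^*$, and does the following for $n=1,2,\dots$.

1. Choose a minimizer $x_n$ over $D(F)$ of
$$\mathcal L_n(x)=\Theta(x)+\langle\lambda_{n-1},y^\delta-F(x)\rangle+\frac1{r\beta_n}\|F(x)-y^\delta\|^r. \tag{3.1}$$
If there is none, begin run $k+1$.

2. If $\|F(x_n)-y^\delta\|\le\tau\delta$, stop and return $x^\delta:=x_n$.

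3. If $n\ge2$ and
$$D_n:=\Theta(x_n)-\Theta(x_{n-1})-\langle\lambda_{n-1},F(x_n)-F(x_{n-1})\rangle<0,$$
begin run $k+1$.

4. Choose $j_n\in\mathcal J_r(y^\delta-F(x_n))$ and put $\lambda_n=\lambda_{n-1}+j_n/\beta_n$.

A minimizer exists whenever $r>1$ or $\beta_n\|\lambda_{n-1}\|\le1$, because the sum of the last two terms of (3.1) is then bounded below and weakly lower semicontinuous. In particular, one exists for $n=1$. The convergence results hold for all choices of $x_n$ and $j_n$.

**Remark 3.1.** In the setting of [17], take $F=A$ and $\Theta=\Delta_p(\cdot,x_0)$. If $A^*\lambda_{n-1}=\Theta'(x_{n-1})$, then $\Theta(x)-\langle\lambda_{n-1},Ax\rangle$ differs from $\Delta_p(x,x_{n-1})$ by a constant. Hence (3.1) gives the iterate (1.2).

The optimality condition supplies $j_n$ with $A^*\lambda_n=\Theta'(x_n)$, and this is the only possible choice when $\mathcal Y$ is smooth. With it, $D_n=\Delta_p(x_n,x_{n-1})\ge0$ at every step. Thus no restart occurs and we recover the method of [17], with the discrepancy tested from $n=1$ onwards.

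We call a step *completed* if it reaches item 4. For the completed steps of a run, write
$$\rho_n=\|F(x_n)-y^\delta\|,\qquad a_n=\frac{\rho_n^r}{\beta_n},\qquad d_n=\|\lambda_n-\lambda_{n-1}\|=\frac{a_n}{\rho_n},$$
and put
$$E_n=\mathcal L_n(x^\dagger)-\mathcal L_n(x_n)\ge0,\qquad c=\frac{1-\tau^{-r}}r.$$
The gap $E_n$ takes the place of the Bregman distance to the solution in the linear theory.

**Lemma 3.2.** *Every completed step satisfies*
$$E_n+ca_n\le\Theta^\dagger-\Theta(x_n)+\langle\lambda_{n-1},F(x_n)-y\rangle, \tag{3.2}$$
$$E_n+ca_n\le E_{n-1}\qquad\text{if } n\ge2. \tag{3.3}$$
*The method stops after finitely many steps. If all multipliers in all runs have norm at most $\Lambda$, then*
$$\Theta(x^\delta)\le\Theta^\dagger+C(\delta\Lambda+\delta^r), \tag{3.4}$$
*where $C$ depends only on $\tau$, $c_0$ and $\alpha_1$.*

**Proof.** Since $\rho_n>\tau\delta$, we have $(\rho_n^r-\delta^r)/(r\beta_n)\ge ca_n$. Inequality (3.2) now follows from the definition of $E_n$.

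For $n\ge2$, the multiplier update and (2.1) give
$$\mathcal L_n(x_n)-\mathcal L_{n-1}(x_{n-1})=D_n+\Big(1-\frac1r\Big)a_{n-1}+\frac{a_n}r,$$
$$\mathcal L_n(x^\dagger)-\mathcal L_{n-1}(x^\dagger)\le\Big(1-\frac1r\Big)a_{n-1}+\frac{\delta^r}{r\beta_n}.$$
Subtracting and using $D_n\ge0$ proves (3.3).

If run $k$ completes $n$ steps, then (3.3) and the first instance of (3.2) yield
$$c(\tau\delta)^r\,2^k\sum_{j=1}^n\alpha_j^{-1}\le c\sum_{j=1}^na_j\le\Theta^\dagger.$$
By (1.3), every run is finite. Every abandoned run completes its first step, so the same inequality bounds the number of runs.

Suppose that the method stops at step $N$ of its last run. From $\mathcal L_N(x_N)\le\mathcal L_N(x^\dagger)$ we obtain
$$\Theta(x^\delta)\le\Theta^\dagger+(\tau+1)\delta\Lambda+\delta^r/\beta_N.$$
Every completed step satisfies $\delta^r/\beta_n\le\delta d_n\le2\delta\Lambda$. If $N\ge2$, it follows that $\delta^r/\beta_N\le2c_0\delta\Lambda$. If $N=1$ and there was an earlier run, the first step of the preceding run gives $\delta^r/\beta_N\le4\delta\Lambda$. In the remaining case $\beta_N=\alpha_1$. This proves (3.4). $\square$

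It remains to estimate the multipliers. We call $s\in(0,1)$ *admissible* if at least one of the following holds:

- **(A)** $s\le c/10$.
- **(B)** $\mathcal Y$ is a Hilbert space and $r=2$.
- **(C)** $\alpha_{n+1}\le\theta\alpha_n$ for all $n$, where $(1+4/c)\,\theta^{(1-s)/(r-s)}<1$.

By (A), admissible exponents always exist.

**Lemma 3.3.** *If $s$ is admissible, then every completed step of every run satisfies*
$$\delta\|\lambda_n\|\le C(\varphi_s(\delta)+\delta^r).$$
*The constant depends only on $r,\tau,s$ and, in case (C), on $\theta$.*

**Proof.** Put $P=2\varphi_s(\delta)+\delta^r$. Since $\|F(x_n)-y\|\le2\rho_n$, we have $\Theta^\dagger-\Theta(x_n)\le P(\rho_n/\delta)^s$.

Divide $F,y,y^\delta$ by $\delta$ and $\Theta$ by $P$, and replace $\beta_n$ and $\lambda_n$ by $P\beta_n/\delta^r$ and $\delta\lambda_n/P$. This preserves the iteration. We may therefore assume that
$$\delta=1,\qquad \rho_n>1,\qquad \Theta^\dagger-\Theta(x_n)\le\rho_n^s,$$
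and we must bound $l_n:=\|\lambda_n\|$ by a constant. By (3.2),
$$E_n+ca_n\le\rho_n^s+2\rho_nl_{n-1}. \tag{3.5}$$

*Steps with a large gap.* For $i\ge0$, let $I_i$ be the set of completed steps of the run with $2^i<E_n\le2^{i+1}$. By (3.3), these sets are intervals and are visited in decreasing order of $i$. Moreover,
$$\sum_{n\in I_i,\ n>\min I_i}a_n\le2^i/c. \tag{3.6}$$
Put $\gamma=(1-s)/s$ and $M_i=2^{-\gamma(i-1)}$. Then $\rho^s\le2^{i-1}+M_i\rho$ for all $\rho>0$, since $\rho^s>2^{i-1}$ implies $\rho^{s-1}<M_i$. For $n\in I_i$, inequality (3.5) therefore gives
$$d_n\le b_n(M_i+2l_{n-1}),\qquad b_n:=\frac{a_n}{2^{i-1}+ca_n}\le\frac1c. \tag{3.7}$$
Thus $M_i+2l_n\le(1+2b_n)(M_i+2l_{n-1})$, and (3.6) shows that $\sum_{I_i}b_n\le3/c$. If $l$ is the norm of the multiplier just before $I_i$, then
$$l_n\le\Gamma(l+M_i)\quad\text{for } n\in I_i,\qquad \Gamma:=e^{6/c}. \tag{3.8}$$

*Steps with a small gap.* At the first step with $E_n\le1$, (3.5) gives $d_n\le(1+2l_{n-1})/c$. The later steps satisfy $\sum d_n\le\sum a_n\le1/c$ by (3.3). It is therefore enough to bound $l_n$ on $\bigcup_iI_i$.

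*Case (A).* Here $\gamma\ge9/c$, so $2^\gamma>\Gamma$. Iterating (3.8) from $l_0=0$ gives
$$l_n\le\sum_{i\ge0}\Gamma^{i+1}M_i<\infty.$$

*Case (B).* Choose $i_0$ so large that
$$(2+4/c)\sum_{i\ge i_0}M_i\le1,\qquad 2^{i_0-2}\ge1+3/c.$$
We show by induction that $l_n\le1$ on $\bigcup_{i\ge i_0}I_i$. Let $n\in I_i$ with $i\ge i_0$, and suppose that all earlier multipliers have norm at most one. By (3.7), $1/\beta_n\le d_n\le3/c$.

In a Hilbert space, $\mathcal L_n(x_n)=\Theta(x_n)+\frac{\beta_n}2(l_n^2-l_{n-1}^2)$. Hence
$$\frac{\beta_n}2(l_n^2-l_{n-1}^2)\le\rho_n^s+l_{n-1}+\frac1{2\beta_n}-E_n\le M_i\rho_n-2^{i-2}.$$
Suppose that $l_n>l_{n-1}$. Since $\beta_n(l_n+l_{n-1})\ge\rho_n$, we get $l_n-l_{n-1}\le2M_i$. We also get $\rho_n\ge2^{i-2}/M_i$, and so
$$l_n-l_{n-1}\le a_n/\rho_n\le2^{2-i}M_ia_n.$$
Use the first bound for the first step of each interval, and the second bound with (3.6) for the others. Up to step $n$, the total increase on any $I_j$ is at most $(2+4/c)M_j$. Thus $l_n\le1$, which completes the induction. Inequality (3.8) handles the remaining $i_0$ intervals.

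*Case (C).* Put $\kappa=(1-s)/(r-s)$. By (3.5), at every completed step
$$d_n\le(4/c)\,l_{n-1}\qquad\text{or}\qquad d_n\le(2/c)\rho_n^{s-1}.$$
The second alternative means $\rho_n^{r-s}\le2\beta_n/c$, which implies $d_n\le(2/c)\beta_n^{-\kappa}$. Therefore
$$l_n\le(1+4/c)\,l_{n-1}+(2/c)\beta_n^{-\kappa},$$
and (C) gives $l_n\le C\beta_n^{-\kappa}$.

If $r>1$, then $\kappa<1$ and $\beta_n^{-1}\le d_n\le2C\beta_n^{-\kappa}$, so $\beta_n^{-1}$ is bounded. If $r=1$, then $d_n=\beta_n^{-1}$ and $l_{n-1}\le\theta d_n/(1-\theta)<cd_n/4$. The second alternative must then hold, so $\beta_n^{-1}\le2/c$. In both cases $l_n$ is bounded. $\square$

**Theorem 3.4.** *Let assumption 2.1 hold, let $1\le r<\infty$ and $\tau>1$, and let $\{\alpha_n\}$ satisfy (1.3). Then the method stops after finitely many steps, and the following hold.*

*(i) If $\delta_l\to0$, then $\Theta(x^{\delta_l})\to\Theta^\dagger$, and every subsequence of $\{x^{\delta_l}\}$ has a further subsequence converging weakly to an element of $\mathcal S$. If $\Theta$ has the Kadec property, then $\operatorname{dist}(x^\delta,\mathcal S)\to0$ as $\delta\to0$.*

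*(ii) If (2.2) and (2.3) hold with an admissible $s$, then $\mathcal E(x^\delta)\le C\varphi(\delta)$ for $0<\delta\le1$.*

**Proof.** For every admissible $s$, lemmas 3.2 and 3.3 give
$$\|F(x^\delta)-y\|\le(\tau+1)\delta,\qquad \Theta(x^\delta)\le\Theta^\dagger+C(\varphi_s(\delta)+\delta^r). \tag{3.9}$$
Take $s=c/10$. By lemma 2.2, $\limsup\Theta(x^{\delta_l})\le\Theta^\dagger$. The sequence is thus bounded, and assumption 2.1 places all its weak subsequential limits in $\mathcal S$. Lower semicontinuity gives $\Theta(x^{\delta_l})\to\Theta^\dagger$. The Kadec property makes the subsequences converge in norm. This proves (i).

Under (2.2) and (2.3) we have $\varphi_0\le\varphi$, and hence $\varphi_s\le C_\varphi\varphi$. For $\delta\le1$ we also have $\delta^r\le\delta^s\le C_\varphi\varphi(\delta)/\varphi(1)$. Inserting (3.9) into (2.2) proves (ii). $\square$

**Remark 3.5.** The restart cannot be omitted in general. Take $D(F)=\{-1,1,2\}\subset\mathbb R$, $F(\pm1)=\pm1$, $F(2)=0=y^\delta$, $\Theta(x)=x^2/2$, $r=2$ and $\beta_n=1$. Then $\mathcal L_n(\pm1)=1\mp\lambda_{n-1}$ and $\mathcal L_n(2)=2$, so the residual always equals one.

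If every run is abandoned at once, the method essentially falls back on Tikhonov regularization with the sequential discrepancy principle [1]. The next result shows that no restart occurs under a small source condition of the type used in [6]. In that case even a constant parameter of any size may be kept throughout.

**Proposition 3.6.** *In theorem 3.4, let $\mathcal X,\mathcal Y$ be Hilbert spaces, $r=2$ and $\Theta(x)=\frac12\|x-x_0\|^2$. Suppose that $D(F)$ is convex and that $F$ has an $L$-Lipschitz derivative on $D(F)$. If $x^\dagger-x_0=F'(x^\dagger)^*w$ with $3L\|w\|\le c^2$, then no restart occurs and $\|x^\delta-x^\dagger\|=O(\sqrt\delta)$.*

**Proof.** Since $L\|w\|\le1/2$, Taylor's formula gives
$$\Theta(x)-\Theta^\dagger-\langle w,F(x)-y\rangle\ge\tfrac14\|x-x^\dagger\|^2. \tag{3.10}$$
Put $\mu_n=\lambda_n-w$. For completed steps, (3.2) and (3.10) imply $d_n\le2\|\mu_{n-1}\|/c$. The definition of $E_n$ and (3.10) then give
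$$\frac{\beta_n}2\big(\|\mu_n\|^2-\|\mu_{n-1}\|^2\big)\le\delta\|\mu_{n-1}\|+\frac{\delta^2}{2\beta_n}-E_n\le\Big(1+\frac1c\Big)\delta\|\mu_{n-1}\|-E_n.$$
Hence $\|\mu_n\|\le\|w\|$ as long as $E_n\ge(1+1/c)\delta\|w\|$. The next step moves the multiplier by at most $2\|w\|/c$. By (3.3), all later steps together move it by at most $(1+1/c)\|w\|/c$. Since $c<1/2$, we obtain $\|\lambda_n\|\le3\|w\|/c^2$.

The optimality condition for $x_n$ reads $\langle x_n-x_0-F'(x_n)^*\lambda_n,x-x_n\rangle\ge0$ for $x\in D(F)$. It implies
$$D_{n+1}\ge\tfrac12(1-L\|\lambda_n\|)\|x_{n+1}-x_n\|^2\ge0,$$
so there is no restart. The rate follows from (3.4) and (3.10). $\square$

## 4. Rates without saturation or smallness

In this section $\mathcal X$ and $\mathcal Y$ are Hilbert spaces, $r=2$ and $\Theta(x)=\frac12\|x-x_0\|^2$. We improve $x^\delta$ by applying (1.2) to linearizations of (1.1), always starting from $x_0$. Steps of this kind are due to Bakushinsky; see [3, 18].

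Fix $s\in(0,1)$. For $\delta<1$, put
$$K=\lceil\log_2(1/\delta)\rceil,\qquad \eta_k=\max\{\tau\delta,\,4^{-k}\delta^s\},\qquad t_n=\sum_{j=1}^n\alpha_j^{-1}.$$
Let $v_0=x^\delta$. For $k=0,\dots,K$, apply (1.2) with $p=r=2$ and initial guess $x_0$ to the equation
$$F'(v_k)z=y^\delta-F(v_k)+F'(v_k)v_k. \tag{4.1}$$
Let $v_{k+1}$ be the first iterate, with index $n\ge1$, whose residual in (4.1) is at most $\eta_k$. Abandon the correction if some $F'(v_k)$ is undefined or if there is no such iterate with $t_n\le\delta^{-2}$.

Return $\hat x^\delta=v_{K+1}$ if the correction is completed and $\|v_{K+1}-x^\delta\|\le\delta^{s/2}$. Otherwise return $\hat x^\delta=x^\delta$.

For linear problems, $\hat x^\delta=x^\delta$. In general $\|\hat x^\delta-x^\delta\|^2\le\delta^s$. The correction therefore preserves norm convergence. It also preserves the rates of theorem 3.4(ii) for this $s$ when $\mathcal E$ is a multiple of $\|\cdot-x^\dagger\|^2$.

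**Assumption 4.1.** We have $\mathcal S=\{x^\dagger\}$, the point $x^\dagger$ is interior to $D(F)$, and $F$ is $C^2$ near $x^\dagger$. The operator $T=F'(x^\dagger)$ is injective, and
$$h:=x^\dagger-x_0\in\mathcal R\big((T^*T)^\nu\big)\quad\text{for some }\nu\ge1/2.$$

Under this assumption, $h=T^*w$ for some $w\perp\mathcal N(T^*)$. Let $L>0$ be a Lipschitz constant of $F'$ near $x^\dagger$. Define the self-adjoint operator $H$ by
$$\langle Hz,z'\rangle=\langle w,F''(x^\dagger)(z,z')\rangle.$$
The classical condition $L\|w\|<1$ of [6] serves to control $H$. Ito and Jin [16] replaced it by a second order sufficient condition. Here the required control follows from weak continuity and injectivity.

**Lemma 4.2.** *Under assumption 4.1, for each $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$\|Hz\|\le\varepsilon\|z\|+C_\varepsilon\|Tz\|,\qquad z\in\mathcal X. \tag{4.2}$$
*Moreover, $\|x^\delta-x^\dagger\|^2=O(\delta^{s'})$ for every $s'\in(0,1)$.*

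**Proof.** Uniformly for $z$ in bounded sets,
$$\langle Hz,z\rangle=\lim_{t\to0}2t^{-2}\langle w,F(x^\dagger+tz)-y-tTz\rangle.$$
By assumption 2.1(b), this quadratic form is weakly sequentially continuous. By polarization, so is its bilinear form. Applying the latter to $z_k\rightharpoonup0$ and $Hz_k\rightharpoonup0$ gives $\|Hz_k\|\to0$.

If (4.2) failed, there would be unit vectors $z_k$ with $Tz_k\to0$ and $\|Hz_k\|\ge\varepsilon$. Injectivity of $T$ forces $z_k\rightharpoonup0$, a contradiction.

For $e=x-x^\dagger$, Taylor's formula gives
$$\Theta(x)-\Theta^\dagger=\tfrac12\|e\|^2+\langle w,F(x)-y\rangle-\tfrac12\langle He,e\rangle+o(\|e\|^2).$$
Use (4.2) with $\varepsilon=1/8$, together with $\|Te\|\le\|F(x)-y\|+\frac L2\|e\|^2$. On a neighbourhood $U$ of $x^\dagger$ we obtain
$$\tfrac14\|e\|^2\le\Theta(x)-\Theta^\dagger+C\|F(x)-y\|. \tag{4.3}$$

For small $t$, every $x$ with $\Theta(x)\le\Theta^\dagger$ and $\|F(x)-y\|\le t$ lies in $U$. This follows from weak compactness, $\mathcal S=\{x^\dagger\}$ and the Kadec property. Hence $\varphi_0(t)\le Ct$ for small $t$. As $\varphi_0$ is bounded, $\varphi_{s'}(\delta)=O(\delta^{s'})$.

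By theorem 3.4, $x^\delta\in U$ for small $\delta$. The rate follows from (4.3) and (3.9) in case (B). $\square$

For a bounded operator $A:\mathcal X\to\mathcal Y$, let $P_\sigma^A$ and $Q_\sigma^A$ be the spectral projections of $A^*A$ and $AA^*$ for the interval $[0,\sigma^2]$. Then $AP_\sigma^A=Q_\sigma^AA$ and $\|AP_\sigma^A\|\le\sigma$. The next lemma shows that the smoothness of $h$ survives a change of the linearization point, up to an arbitrarily small multiple of that change.

**Lemma 4.3.** *Under assumption 4.1, for each $\varepsilon>0$ there is $\sigma_0\in(0,1)$ such that*
$$\|P_\sigma^{F'(v)}h\|\le\|P_{2\sigma}^Th\|+\varepsilon\|v-x^\dagger\|$$
*whenever $0<\sigma\le\sigma_0$ and $\|v-x^\dagger\|\le\sigma_0$.*

**Proof.** Put $A=F'(v)$, $e=v-x^\dagger$, $P=P_\sigma^A$ and $Q=Q_\sigma^A$. We first derive a version of Wedin's estimate [24].

For $t\ge2\sigma$, let $P'=I-P_t^T$ and $Q'=I-Q_t^T$. The operator $T$ maps $\mathcal R(P')$ onto $\mathcal R(Q')$, with an inverse of norm at most $1/t$. Therefore
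$$t\|QQ'\|\le\|QTP'\|\le\sigma\|PP'\|+L\|e\|.$$
The same argument for the adjoints gives $t\|PP'\|\le\sigma\|QQ'\|+L\|e\|$. Consequently
$$\|Q(I-Q_t^T)\|\le2L\|e\|/t. \tag{4.4}$$

With $w'=(I-Q_{2\sigma}^T)w$, write
$$h=P_{2\sigma}^Th+A^*w'-(A-T)^*w+(A-T)^*Q_{2\sigma}^Tw.$$
We apply $P$ and estimate the last three terms. For $\sigma\le1/4$ and $b=\sqrt\sigma$, we have $w'=(I-Q_{2\sigma}^T)Q_b^Tw+(I-Q_b^T)w$. Thus (4.4) gives
$$\|PA^*w'\|\le\sigma\|Qw'\|\le L\|e\|\big(\|Q_b^Tw\|+2\sqrt\sigma\|w\|\big).$$
Next, $(A-T)^*w=He+o(\|e\|)$. By (4.2), for every $\varepsilon'>0$,
$$\|PH\|=\|HP\|\le\varepsilon'+C_{\varepsilon'}(\sigma+L\|e\|).$$
The last term has norm at most $L\|e\|\|Q_{2\sigma}^Tw\|$.

Since $w\perp\mathcal N(T^*)$, we have $Q_t^Tw\to0$ as $t\to0$. Taking $\varepsilon'=\varepsilon/2$ and then $\sigma_0$ small completes the proof. $\square$

We also need a variant of the linear estimates in [11] that is uniform in the operator.

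**Lemma 4.4.** *Let $m\ge2$ be an integer, $0<\kappa<1$, $\eta>0$ and $\|b-Ax^\dagger\|\le\kappa\eta$. Let $z_n$ be the iterates (1.2), with $p=r=2$ and $z_0=x_0$, for the equation $Az=b$. Then there is a first $N\ge1$ with $\|Az_N-b\|\le\eta$. For every $\sigma\in(0,1]$,*
$$\|z_N-x^\dagger\|+\eta\sqrt{t_N}\le C_1(M+\eta/\sigma),\qquad M:=\sup_{u\ge\sigma}(\sigma/u)^m\|P_u^Ah\|,$$
*where $C_1$ depends only on $m,\kappa,c_0,\alpha_1$.*

**Proof.** Put $R_n(\xi)=\prod_{j\le n}(1+\xi/\alpha_j)^{-1}$, $g_n(\xi)=(1-R_n(\xi))/\xi$ and $\zeta=b-Ax^\dagger$. Then
$$z_n-x^\dagger=-R_n(A^*A)h+g_n(A^*A)A^*\zeta,$$
$$b-Az_n=AR_n(A^*A)h+R_n(AA^*)\zeta.$$
Since $R_n(\xi)\le(1+t_n\xi)^{-1}$ and $t_n\to\infty$, the index $N$ exists. It satisfies $\|AR_N(A^*A)h\|\le2\eta$. Splitting the spectrum at $\sigma^2$ and using $g_n(\xi)\le\min\{t_n,1/\xi\}$, we find
$$\|z_N-x^\dagger\|\le M+2\eta/\sigma+\eta\sqrt{t_N}.$$

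It remains to bound the last term. By (1.3), $t_{n+1}\le(1+c_0)t_n$. Put $q=2(1+c_0)$. If $t_n\ge2t_1$, the last index $n'$ with $t_{n'}\le t_n/2$ satisfies $t_{n'}\ge t_n/q$, and
$$\prod_{n'<j\le n}(1+\xi/\alpha_j)\ge1+t_n\xi/2.$$
Repeating this $m$ times gives
$$R_n(\xi)\le(1+q^{-m}t_n\xi)^{-m}\qquad\text{if }t_n\ge q^mt_1. \tag{4.5}$$

If $N=1$ or $t_{N-1}\le\max\{q^mt_1,\sigma^{-2}\}$, then $\eta\sqrt{t_N}\le C\eta/\sigma$.

Otherwise put $t=t_{N-1}$ and $u_j=2^jt^{-1/2}$. Then $\|P_{u_j}^Ah\|\le2^{jm}M$ for $j\ge0$. Splitting the spectrum at the points $u_j^2$ and using (4.5) yields
$$(1-\kappa)\eta\le\|AR_{N-1}(A^*A)h\|\le\frac M{\sqrt t}\Big(1+\sum_{j\ge1}2^{j(m+1)}\big(q^{-m}4^{j-1}\big)^{-m}\Big).$$
The series converges because $m\ge2$. Hence $\eta\sqrt{t_N}\le CM$. $\square$

**Theorem 4.5.** *In the Hilbert space setting of this section, let assumptions 2.1 and 4.1 hold, let $\tau>1$, and let $\{\alpha_n\}$ satisfy (1.3). Then*
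$$\|\hat x^\delta-x^\dagger\|=O\big(\delta^{2\nu/(2\nu+1)}\big)\qquad\text{as }\delta\to0,$$
*uniformly over all data with $\|y^\delta-y\|\le\delta$. The implied constant and the range of $\delta$ may depend on the problem and on the parameters of the method.*

**Proof.** Fix an integer $m\ge\max\{2,2\nu\}$, and put $\kappa=(1+1/\tau)/2$ and $c_1=(1-1/\tau)/L$. Take $C_1$ from lemma 4.4, and then $\sigma_0$ from lemma 4.3 with $\varepsilon=1/(4C_1)$. Define
$$\Psi(\sigma)=\sup_{u\ge\sigma}(\sigma/u)^m\|P_{2u}^Th\|+(\sigma/\sigma_0)^m\|h\|,\qquad \omega(\eta)=C_1\inf_{0<\sigma\le\sigma_0}\big(\Psi(\sigma)+\eta/\sigma\big).$$
The source condition gives $\Psi(\sigma)=O(\sigma^{2\nu})$. Since $\|P_{2u}^Th\|\le2u\|Q_{2u}^Tw\|$ and $m\ge2$, we also have $\Psi(\sigma)=o(\sigma)$. Therefore, as $\eta\to0$,
$$\omega(\eta)=O\big(\eta^{2\nu/(2\nu+1)}\big),\qquad \omega(\eta)=o(\sqrt\eta). \tag{4.6}$$
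For the first bound take $\sigma=\eta^{1/(2\nu+1)}$. For the second take $\sigma=B\sqrt\eta$ with $B$ arbitrarily large.

Write $e_k=v_k-x^\dagger$. We claim that, for small $\delta$, all $v_k$ are defined and $\|e_k\|^2\le c_1\eta_k$. For $k=0$ this follows from lemma 4.2 with $s'>s$.

Assume the claim for $k$. The numbers $\eta_k$ are uniformly small when $\delta$ is small, so lemma 4.3 applies to $v_k$. The residual of $x^\dagger$ in (4.1) is at most
$$\delta+\tfrac L2\|e_k\|^2\le\kappa\eta_k.$$
For $A=F'(v_k)$ and $\sigma\le\sigma_0$, lemma 4.3 gives $M\le\Psi(\sigma)+\varepsilon\|e_k\|$. Lemma 4.4 now yields
$$\|z_N-x^\dagger\|+\eta_k\sqrt{t_N}\le\omega(\eta_k)+\tfrac14\|e_k\|. \tag{4.7}$$
By (4.6), for small $\delta$ the right-hand side is at most $\frac12\sqrt{c_1\eta_k}\le1$. Hence $t_N\le\delta^{-2}$, so $v_{k+1}=z_N$ is defined. Since $\eta_{k+1}\ge\eta_k/4$, the claim holds for $k+1$.

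For $k\ge\lceil K/2\rceil$ we have $\eta_k=\tau\delta$. There are at least $K/2$ such steps, and $4^{-K/2}\le\delta$. Iterating (4.7) gives
$$\|e_{K+1}\|\le\tfrac43\,\omega(\tau\delta)+\delta\,\|e_{\lceil K/2\rceil}\|=O\big(\delta^{2\nu/(2\nu+1)}\big).$$
Together with lemma 4.2, this shows that $\|v_{K+1}-x^\delta\|=o(\delta^{s/2})$. Thus $\hat x^\delta=v_{K+1}$ for small $\delta$. $\square$

**Remark 4.6.** The exponent is optimal already for linear problems [5]. The method uses neither $\nu$ nor $L$, and no bound on $\|w\|$ or on $\|x^\dagger-x_0\|$ is assumed.

## 5. Examples

**Example 5.1 (divergence of the direct extension).** Let $\mathcal X=\ell^2$, $\mathcal Y=\ell^2(\mathbb R^2)$ and
$$F(x)_k=2^{-k}\phi(kx_k),\qquad \phi(u)=e^{-u^2}(u,u^2).$$
The curve $\phi$ is injective, $\phi'$ never vanishes, and $\phi$ and all its derivatives are bounded. Hence $F$ is injective, $C^\infty$ and sequentially continuous from the weak to the norm topology. Every $F'(x)$ is injective.

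Take $y^\delta=y=0$, so that $x^\dagger=0$. For any sequence satisfying (1.3), consider the iteration
$$x^{(n)}\in\arg\min_x\Big\{\tfrac12\|F(x)\|^2+\tfrac{\alpha_n}2\|x-x^{(n-1)}\|^2\Big\}. \tag{5.1}$$

Put $f=|\phi|^2/2$. Then $f'(u)=ue^{-2u^2}(1-2u^4)<0$ for $u\ge1$. Choose $u_0\ge3$ such that $f(u+1)\le f(u)/(2c_0)$ for all $u\ge u_0$. Let $x^{(0)}$ have the single nonzero coordinate $u_0/k$, in position $k$.

The other coordinates remain zero, and $u_n=kx_k^{(n)}$ minimizes
$$\gamma_nf(u)+\tfrac12(u-u_{n-1})^2,\qquad \gamma_n=k^24^{-k}/\alpha_n.$$
For large $k$ we have $\gamma_1f(u_0+1)\le1/2$.

Suppose that $u_{n-1}\ge u_0$ and $\gamma_nf(u_{n-1}+1)\le1/2$. The minimal value is then at most one, so $\gamma_nf(u_n)\le1$ and $u_n\ge u_{n-1}-\sqrt2>1$. It follows that
$$u_n-u_{n-1}=-\gamma_nf'(u_n)>0,\qquad \gamma_{n+1}f(u_n+1)\le1/2.$$
By induction, these relations hold for all $n$. Since $\sum\gamma_n=\infty$, the increasing sequence $u_n$ is unbounded.

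The residuals are positive and tend to zero, so the discrepancy index $n_\delta$ tends to infinity as $\delta\to0$. Hence $\|x^{(n_\delta)}\|\to\infty$, although the initial error $u_0/k$ can be made arbitrarily small.

The vector $x^{(0)}$ is an eigenvector of $T^*T$. Theorem 4.5 therefore applies to the same problem, with $x_0=x^{(0)}$, for every $\nu\ge1/2$.

**Example 5.2 (sharpness of $\nu\ge1/2$).** Let $\chi$ be any positive function with $\chi(\delta)\to0$ as $\delta\to0$. Choose $\delta_k\downarrow0$ with $\chi(\delta_k)\le4^{-k}$, and define
$$F:\ell^2\to\ell^2\times\ell^2,\qquad F(x)=\big((x_k^2)_k,\ (\delta_kx_k)_k\big).$$
This quadratic map is injective and weakly sequentially continuous, and all its derivatives $F'(x)$ are injective.

Take the initial guess $0$ and $x^\dagger=(\pm2^{-k})_{k\ge1}$. For any choice of signs, $T^*T$ is diagonal with entries at least $4^{-k}$. Thus $x^\dagger\in\mathcal R((T^*T)^\nu)$ for every $0<\nu<1/2$, and all other parts of assumption 4.1 hold.

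Form $y^{\delta_k}$ from $F(x^\dagger)$ by setting the entries $\delta_jx_j^\dagger$ with $j\ge k$ to zero. The data error is at most $\delta_k$, and these data depend only on the first $k-1$ signs.

Given any deterministic reconstruction method, we can therefore choose the signs successively so that the $k$th coordinate of its output at noise level $\delta_k$ is wrong by at least $2^{-k}$. For the resulting $x^\dagger$, the error is at least $2^k\chi(\delta_k)$ for every $k$. It is therefore not $O(\chi(\delta))$.

## 6. Conclusion and questions

In multiplier form, and with a restart when the generalized Bregman distance $D_n$ is negative, nonstationary iterated Tikhonov regularization converges under the standard hypotheses of Tikhonov regularization. All data spaces and parameter choices of the convergence theorem in [17] remain allowed. In Hilbert spaces, under assumption 4.1, a linear correction gives the optimal rate for every $\nu\ge1/2$.

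The following questions remain open.

(a) How accurately must (3.1) be minimized, and for which operators do local minimizers suffice?

(b) Does theorem 4.5 have an analogue in Banach spaces?

(c) Can the sign test be relaxed so that the number of restarts stays bounded as $\delta\to0$ under assumption 4.1 alone?

## References

[1] Anzengruber S W, Hofmann B and Mathé P 2014 Regularization properties of the sequential discrepancy principle for Tikhonov regularization in Banach spaces *Appl. Anal.* **93** 1382–400

[2] Bachmayr M and Burger M 2009 Iterative total variation schemes for nonlinear inverse problems *Inverse Problems* **25** 105004

[3] Bakushinsky A B and Kokurin M Yu 2004 *Iterative Methods for Approximate Solution of Inverse Problems* (Dordrecht: Springer)

[4] Birgin E G, Floudas C A and Martínez J M 2010 Global minimization using an augmented Lagrangian method with variable lower-level constraints *Math. Program.* **125** 139–62

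[5] Engl H W, Hanke M and Neubauer A 1996 *Regularization of Inverse Problems* (Dordrecht: Kluwer)

[6] Engl H W, Kunisch K and Neubauer A 1989 Convergence rates for Tikhonov regularisation of non-linear ill-posed problems *Inverse Problems* **5** 523–40

[7] Flemming J 2018 Existence of variational source conditions for nonlinear inverse problems in Banach spaces *J. Inverse Ill-Posed Probl.* **26** 277–86

[8] Frick K and Grasmair M 2012 Regularization of linear ill-posed problems by the augmented Lagrangian method and variational inequalities *Inverse Problems* **28** 104005

[9] Frick K, Lorenz D A and Resmerita E 2011 Morozov's principle for the augmented Lagrangian method applied to linear inverse problems *Multiscale Model. Simul.* **9** 1528–48

[10] Gao J, Lu X and Tian L 2026 Anderson-accelerated Landweber iteration with regularization guarantees for nonlinear ill-posed problems, arXiv:2611.33677

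[11] Hanke M and Groetsch C W 1998 Nonstationary iterated Tikhonov regularization *J. Optim. Theory Appl.* **98** 37–53

[12] Hanke M, Neubauer A and Scherzer O 1995 A convergence analysis of the Landweber iteration for nonlinear ill-posed problems *Numer. Math.* **72** 21–37

[13] Hofmann B, Kaltenbacher B, Pöschl C and Scherzer O 2007 A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators *Inverse Problems* **23** 987–1010

[14] Hohage T and Weidling F 2015 Verification of a variational source condition for acoustic inverse medium scattering problems *Inverse Problems* **31** 075006

[15] Ishida A and Nagayasu S 2026 Convergence of Levenberg–Marquardt method in Banach spaces, arXiv:2610.39131

[16] Ito K and Jin B 2011 A new approach to nonlinear constrained Tikhonov regularization *Inverse Problems* **27** 105005

[17] Jin Q and Stals L 2012 Nonstationary iterated Tikhonov regularization for ill-posed problems in Banach spaces *Inverse Problems* **28** 104011

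[18] Jin Q and Tautenhahn U 2009 On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems *Numer. Math.* **111** 509–58

[19] Jin Q and Zhong M 2014 Nonstationary iterated Tikhonov regularization in Banach spaces with uniformly convex penalty terms *Numer. Math.* **127** 485–513

[20] Modin K, Nachman A and Rondi L 2019 A multiscale theory for image registration and nonlinear inverse problems *Adv. Math.* **346** 1009–66

[21] Osher S, Burger M, Goldfarb D, Xu J and Yin W 2005 An iterative regularization method for total variation-based image restoration *Multiscale Model. Simul.* **4** 460–89

[22] Rebegoldi S and Rondi L 2025 On the optimality of convergence conditions for multiscale decompositions in imaging and inverse problems, arXiv:2503.00827

[23] Rockafellar R T 1974 Augmented Lagrange multiplier functions and duality in nonconvex programming *SIAM J. Control* **12** 268–85

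[24] Wedin P-Å 1972 Perturbation bounds in connection with singular value decomposition *BIT* **12** 99–111
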